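\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Se}{\Sigma_{\epsilon\epsilon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Refitted eigenvector-based sparse canonical correlation analysis: Minimax rates for both canonical vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvector-based sparse canonical correlation analysis (E-CCA) relates $d$ responses to $p$ predictors when each response depends on at most $s$ predictors. For sample size $n$, Wang and Zhou bounded the error of both canonical vectors by $\sqrt{d(d+s)\log p/n}$, provided $s\log p=o(\sqrt n)$. General minimax theory for sparse canonical correlation analysis gives $\sqrt{ds\log p/n}$ at best. We show that neither rate is optimal in this model. If $s\log p\le\sqrt n$ and $d(s+\log p)$ is small relative to $n$, a polynomial-time refinement of E-CCA has error $\sqrt{d/n}$ for the low dimensional vector, and squared error $(d+s\log p+s\sqrt{d\log p})/n$ for the high dimensional vector. Matching lower bounds show that both rates are minimax optimal, logarithmic factors included. The covariance matrices are unknown, and neither they nor their inverses need to be sparse. Using exhaustive search, we also obtain the optimal rates beyond this range.
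\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) \cite{hotelling} summarizes the dependence between two random vectors by pairs of maximally correlated linear combinations. In many applications the two vectors differ greatly in size. A genetic study, for example, may relate the expression of a moderate number of genes to a very large number of variants. Each gene is affected by a few variants, and different genes are affected by different ones.

Wang and Zhou \cite{wz} designed E-CCA for this situation. They regress each of the $d$ responses on the $p$ predictors by the Lasso and then solve a $d\times d$ eigenvector problem. Suppose that each regression has at most $s$ nonzero coefficients and $s\log p=o(\sqrt n)$. Their main theorem states that the $k$-th canonical vectors $a_k\in\RR^d$ and $b_k\in\RR^p$ are estimated with
\begin{align}\label{eq:wz}
\max\{\|\hat a_k-a_k\|_2,\|\hat b_k-b_k\|_2\}\lesssim\sqrt{d(d+s)\log p/n}.
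\end{align}
The vector $b_k$ can have $ds$ nonzero entries. The minimax theory of sparse CCA \cite{gmrz,gmz} therefore suggests that the term $ds\log p/n$ cannot be avoided.

In this work, we show that it can. The problem is governed by the smaller quantity
\begin{align}\label{eq:psi}
\psi=\frac{s\sqrt{(d+\log p)\log p}}{n}.
\end{align}
Under the conditions of Section \ref{sec:theory}, the minimax rates are
\begin{align}\label{eq:rates}
\sqrt{d/n}+\psi\quad\text{for }a_k,\qquad\qquad\sqrt{d/n+\psi}\quad\text{for }b_k.
\end{align}
We prove the upper bounds for every well separated pair and the lower bounds for the leading pair. Our estimator, \emph{refitted E-CCA}, attains \eqref{eq:rates} in polynomial time throughout the range where \eqref{eq:wz} gives consistency. In that range $\psi\lesssim\sqrt{d/n}$, so the unknown sparse regression does not affect the rate for $a_k$ at all.

Section \ref{sec:prelim} reviews earlier results and the ideas that we borrow. Section \ref{sec:method} describes the estimator and states the theorems, and Section \ref{sec:concl} discusses what remains open. Sections \ref{sec:pf1} and \ref{sec:pf2} contain the proofs.

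\section{Preliminaries}\label{sec:prelim}

\subsection{Classical canonical correlation analysis}

We observe $n$ independent copies of a centered pair $x\in\RR^p$, $y\in\RR^d$ with
\[
y=B_*x+\epsilon,
\]
where $\epsilon$ is independent of $x$. The covariance matrices satisfy $\Sigma_{yy}=B_*\Sigma_{xx}B_*^\top+\Se$. The squared canonical correlations $\rho_1^2\ge\dots\ge\rho_d^2$ are the eigenvalues of
\begin{align}\label{eq:Gamma}
\Gamma=\Sigma_{yy}^{-1/2}B_*\Sigma_{xx}B_*^\top\Sigma_{yy}^{-1/2}=I-\Sigma_{yy}^{-1/2}\Se\Sigma_{yy}^{-1/2}.
\end{align}
Eigenvectors of symmetric matrices are always taken with unit length and ordered by decreasing eigenvalue. If $z$ is the $k$-th eigenvector of $\Gamma$, the $k$-th canonical vectors are the unit vectors
\[
a_k\propto\Sigma_{yy}^{-1/2}z,\qquad b_k\propto B_*^\top a_k .
\]
Their signs are arbitrary, so we measure errors by $\dist(v,w)=\min\{\|v-w\|_2,\|v+w\|_2\}$. For nonzero $v$ and $w$, the triangle inequality gives
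\begin{align}\label{eq:norm}
\dist(v/\|v\|_2,\,w/\|w\|_2)\le2\dist(v,w)/\|w\|_2 .
\end{align}

\subsection{Sparse canonical correlation analysis}\label{sec:scca}

Most guarantees for sparse CCA are stated in terms of the numbers $s_u$ and $s_v$ of active variables in the two sets. In the model of \cite{wz}, these can be as large as $s_u=ds$ and $s_v=d$.

Gao, Ma, Ren and Zhou \cite{gmrz} found the minimax rate under such support constraints. For one strong leading pair their squared error is $\{s_u\log(ep/s_u)+s_v\log(ed/s_v)\}/n$. Here this is of order $ds\log p/n$ when $ds$ is at most a fixed power of $p$ below one. Gao, Ma and Zhou \cite{gmz} obtained separate rates for the two sets and gave a convex algorithm. Fu and Jiang \cite{fj} recently extended these rates to transfer learning.

Donnat and Tuzhilina \cite{dt} treat a low dimensional $y$ by group-penalized regression, with squared error $s_u(d+\log p)/n$ for bounded rank. Wu et al.\ \cite{wrtd} obtain $s_us_v\log p/n$. Laha et al.\ \cite{laha} obtain root-$n$ estimates of single coordinates. They require at least $(s_u+s_v)\log p=o(\sqrt n)$, together with an accurate estimate of an inverse Hessian.

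These results are well suited to responses that share their predictors. They do not exploit the sparsity of each separate regression, and in the worst case over the present model none of the above squared errors is of smaller order than $ds\log(ep/(ds))/n$.

\subsection{Other related methods}

A transition at sparsity $\sqrt d$ is known for estimating the sum of the entries of a sparse Gaussian mean \cite{cct}. Collier and Dalalyan \cite{cd} select columns by their norms in order to estimate a sum of vectors. Cai and Wu \cite{cw} study the detection, in spectral norm, of matrices with sparse rows and columns. Our screening step and our least favorable prior, a sparse pattern inside a few hidden columns, are close in spirit to these works.

We also adapt several algorithmic ideas. Correcting a pilot estimator by a second Lasso is familiar from transfer learning \cite{bastani,lcl}. Javanmard and Montanari \cite{jm} construct an approximate inverse of the sample covariance matrix. We need one for the population matrix, and we build it from fresh batches of data, as in the golfing scheme of Gross \cite{gross}. Our eigenvector iteration uses the symmetric secant update of Powell \cite{powell}. Lemmas \ref{lem:design} and \ref{lem:lasso} are variants of standard Lasso arguments \cite{brt}.

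\section{Refitted eigenvector-based sparse canonical correlation analysis}\label{sec:method}

Throughout, $p\ge3$, $2\le d\le p$, $1\le s\le p$, $L=\log p$ and $d\wedge L=\min\{d,L\}$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{(r)}$ is the largest spectral norm of an $r\times r$ submatrix. Thus $\|\cdot\|_{(1)}$ is the largest absolute entry.

\subsection{Methodology}

The errors of $d$ separate Lasso fits can add up in the direction $a_k$. For this to happen, many responses must have errors on the same predictors. The combined error is then concentrated on relatively few coordinates, and a further Lasso can remove most of it. The following steps carry this out.

Split the data into four folds of size $N=\lfloor n/4\rfloor$, with data matrices $X^{(f)}\in\RR^{p\times N}$ and $Y^{(f)}\in\RR^{d\times N}$. The method uses the constant $K$ of the assumptions below, a tuning constant $A$, and an integer $r\ge0$ that sets the computational effort. Put
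\[
\lambda=A\sqrt{L/N},\qquad\eta^2=\sqrt{L(d+L)}/N .
\]

\emph{Pilot fit.} For each $j\le d$, let $e_j$ be the $j$-th coordinate vector and compute
\begin{align}\label{eq:lasso}
\hat\beta_j\in\argmin_\beta\ \frac1{2N}\|Y^{(1)\top}e_j-X^{(1)\top}\beta\|_2^2+\lambda\|\beta\|_1 .
\end{align}
Set the entries of absolute value at most $\lambda$ to zero, and let $\tilde B$ have the resulting vectors as rows.

\emph{Approximate inverse.} If $r=0$, put $M=0$. Otherwise let $q=1-K^{-2}$ and $J=\lceil K^2\log N\rceil$. Take disjoint batches of the first fold with sizes $\lfloor N/(2i^2)\rfloor$, $1\le i\le J$, and let $\hat\Sigma_i$ be the average of $xx^\top$ over batch $i$. Starting from $U_0=I_p$, define
\begin{align}\label{eq:golf}
U_i\in\argmin_{\|U\|_2\le q^i}\|U-(I-\hat\Sigma_i/K)U_{i-1}\|_{(r)},\qquad M=\frac1K\sum_{i=0}^{J-1}U_i .
\end{align}
This imitates the Neumann series of $\Sigma_{xx}^{-1}$.

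\emph{Screening.} For $f\in\{2,3\}$, let $Z^{(f)}_l$ be the $l$-th column of $(Y^{(f)}-\tilde BX^{(f)})X^{(f)\top}M/N$. Select the predictors
\begin{align}\label{eq:T}
T=\{l:\langle Z_l^{(2)},Z_l^{(3)}\rangle>A\eta^2\}.
\end{align}

\emph{Refitting.} Write $X=X^{(4)}$, $Y=Y^{(4)}$ and $R=Y-\tilde BX$. For $u\in\RR^d$, define
\begin{align}\label{eq:refit}
\begin{split}
\hat w(u)&\in\argmin_w\ \frac1{2N}\|R^\top u-X^\top w\|_2^2+\lambda\|u\|_2\|w_{T^c}\|_1,\\
\hat F(u)&=R\{R^\top u-X^\top\hat w(u)\}/N .
\end{split}
\end{align}
Then $\tilde B^\top u+\hat w(u)$ estimates $B_*^\top u$, and $\hat F(u)$ estimates $\Se u$.

\emph{Eigenvectors.} The map $\hat F$ is not linear, so we use it to correct a pilot matrix in one direction at a time. Let $\Pi$ be the orthogonal projector in $\RR^N$ onto the span of the rows of $X$ indexed by $T$. In view of \eqref{eq:Gamma}, put
\[
S_0=R(I-\Pi)R^\top/N,\quad D=(YY^\top/N)^{-1/2},\quad\Gamma_0=I-DS_0D,\quad F(z)=z-D\hat F(Dz).
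\]
For $i\ge0$, let $z_i$ be the $k$-th eigenvector of $\Gamma_i$ and set
\begin{align}\label{eq:psb}
g_i=F(z_i)-\Gamma_0z_i,\qquad\Gamma_{i+1}=\Gamma_0+g_iz_i^\top+z_ig_i^\top-(g_i^\top z_i)z_iz_i^\top .
\end{align}

\begin{algorithm}[ht]
\caption{Refitted E-CCA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} The data, the index $k$, and the parameters $K$, $A$, $r$.
\State Compute $\tilde B$, $M$ and $T$ from \eqref{eq:lasso}, \eqref{eq:golf} and \eqref{eq:T}.
\State Run \eqref{eq:psb} up to $i=\lceil\log_2n\rceil$, and normalize $Dz_i$ to obtain $\hat a_k$.
\State Normalize $\tilde B^\top\hat a_k+\hat w(\hat a_k)$ to obtain $\hat b_k$.
\State \textbf{Output:} $\hat a_k$ and $\hat b_k$ (arbitrary unit vectors if some step is undefined).
\end{algorithmic}
\end{algorithm}

For $r=0$ we have $T=\emptyset$, and the algorithm solves only $d+O(\log n)$ Lasso problems and $O(\log n)$ eigenvector problems of size $d$. The choice $r=1$ adds $O(\log n)$ semidefinite programs and is still polynomial in time. Neither choice requires knowledge of $s$. For general $r$, the programs \eqref{eq:golf} have size $p^{O(r)}$. As in E-CCA, no canonical pair is computed from another, so several pairs can be treated in parallel.

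\subsection{Theoretical properties}\label{sec:theory}

Fix a constant $K\ge8$. The first two assumptions are those of \cite{wz}.

\begin{assumption}\label{as:cov}
The eigenvalues of $\Sigma_{xx}$ and $\Se$ lie in $[1/K,K]$.
\end{assumption}

\begin{assumption}\label{as:B}
$\|B_*\|_2\le K$, and each row of $B_*$ has at most $s$ nonzero entries.
\end{assumption}

The third assumption identifies the pair of interest.

\begin{assumption}\label{as:gap}
$\rho_k^2\ge1/K$, and $|\rho_k^2-\rho_j^2|\ge1/K$ for all $j\ne k$.
\end{assumption}

In \cite{wz}, all $d$ eigenvalues are separated by a constant. Since they lie in $[0,1]$, this keeps $d$ bounded. We separate only the $k$-th eigenvalue, so $d$ may grow. The bound $\rho_k^2\ge1/K$ follows from the separation when $k<d$. For $k=d$ some such bound is needed, because $b_d$ is undefined when $\rho_d=0$.

\begin{definition}
A random vector $\xi$ is $K$-sub-Gaussian if $\E\exp\{(v^\top\xi)^2/K^2\}\le2$ for every unit vector $v$.
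\end{definition}

\begin{assumption}\label{as:subg}
The vectors $x$ and $\epsilon$ are centered, independent and $K$-sub-Gaussian.
\end{assumption}

This is the usual vector form of the tail condition. It is stronger than the coordinatewise form stated in \cite{wz}. For Gaussian data it follows from Assumption \ref{as:cov}.

\begin{proposition}\label{prop}
Under Assumptions \ref{as:cov}--\ref{as:subg}, $y$ is $2K^2$-sub-Gaussian, the eigenvalues of $\Sigma_{yy}$ lie in $[1/K,2K^3]$, and $\|B_*^\top a_k\|_2^2\ge K^{-3}$.
\end{proposition}
\begin{proof}
The first two claims follow directly from $y=B_*x+\epsilon$. For the third, $K\|B_*^\top a_k\|_2^2\ge a_k^\top B_*\Sigma_{xx}B_*^\top a_k=\rho_k^2a_k^\top\Sigma_{yy}a_k\ge K^{-2}$.
\end{proof}

Recall $\psi$ from \eqref{eq:psi}, and define
\[
\theta=\min\Big\{1,\ s\sqrt{L/(rn)}\Big\},\qquad\phi=\psi\big(1+\theta\sqrt{d\wedge L}\big),
\]
with $\theta=1$ when $r=0$. Our main result is the following.

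\begin{theorem}\label{thm:upper}
There is a constant $A_0$, depending only on $K$, such that for each $A\ge A_0$ the following holds with constants $c,C>0$ depending only on $K$ and $A$. Suppose that Assumptions \ref{as:cov}--\ref{as:subg} hold, $0\le r\le s$, and
\begin{align}\label{eq:cond}
\frac dn+\psi\,(d\wedge L)+\theta^2\,\frac{dsL}n\le c .
\end{align}
Then for $0\le t\le L$, with probability at least $1-4e^{-t}-C/p$, Algorithm \ref{alg} satisfies
\[
\dist(\hat a_k,a_k)\le C\Big(\sqrt{\frac{d+t}n}+\phi\Big),\qquad\dist(\hat b_k,b_k)\le C\sqrt{\frac{d+t}n+\phi}.
\]
These bounds hold simultaneously for all $k$ that satisfy Assumption \ref{as:gap}.
\end{theorem}

In the next two corollaries, Assumptions \ref{as:cov}--\ref{as:subg} are in force, $A$, $t$ and the probability are as in Theorem \ref{thm:upper}, and $c'>0$ is a small constant depending only on $K$ and $A$.

\begin{corollary}\label{cor:poly}
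If $sL\le\sqrt n$ and $d(s+L)\le c'n$, then the polynomial-time estimator with $r=1$ satisfies
\[
\dist(\hat a_k,a_k)\le C\sqrt{\frac{d+t}n},\qquad\dist(\hat b_k,b_k)\le C\sqrt{\frac{d+t+s\log p+s\sqrt{d\log p}}n}.
\]
\end{corollary}
\begin{proof}
Here $\theta^2\le1/L$, so $\phi\le2\psi$ and $\theta^2dsL/n\le c'$. Moreover $\psi^2\le(d+L)/(Ln)\le2d/n$. Since $(d+L)(d\wedge L)\le2dL$, we also get $\psi^2(d\wedge L)^2\le2dL/n\le2c'$. Thus \eqref{eq:cond} holds.
\end{proof}

\begin{corollary}\label{cor:all}
If $d/n+\psi\,(d\wedge L)\le c'$, then the estimator with $r=s$ satisfies the bounds of Theorem \ref{thm:upper} with $\psi$ in place of $\phi$.
\end{corollary}
\begin{proof}
Here $\theta^2\le sL/n\le\psi$, so $\phi\le2\psi$. Also $\theta^2dsL/n\le ds^2L^2/n^2\le\psi^2(d\wedge L)\le c'$.
\end{proof}

These rates cannot be improved, even if $\Sigma_{xx}$ is known. Let $\mathcal P$ be the set of Gaussian laws with $\Sigma_{xx}=I_p$ that satisfy Assumptions \ref{as:cov}--\ref{as:subg} for $k=1$.

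\begin{theorem}\label{thm:lower}
For each $\zeta\in(0,1/2)$ there are constants $c_0,p_0>0$ such that, if $p\ge p_0$, $d\le n$, $\psi\le1$ and $s\sqrt d\le p^{1-\zeta}$, then
\begin{align*}
\inf_{\hat a}\sup_{\mathcal P}\Pr\big\{\dist(\hat a,a_1)\ge c_0\sqrt{d/n}\big\}&\ge1/4,\\
\inf_{\hat b}\sup_{\mathcal P}\Pr\big\{\dist(\hat b,b_1)\ge c_0\sqrt{d/n+\psi}\big\}&\ge1/4 .
\end{align*}
If in addition $s\sqrt d\le p^{1/2-\zeta}$, the first bound holds with $\sqrt{d/n}+\psi$ in place of $\sqrt{d/n}$.
\end{theorem}

\begin{remark}
The conditions of Corollary \ref{cor:poly} imply $s\sqrt d\le n^{3/4}$. Its rates are therefore minimax optimal for all large $p\ge n$. The conditions hold for large $n$ whenever $sL=o(\sqrt n)$ and the bound \eqref{eq:wz} tends to zero. Even for fixed $d$, the rate for $a_k$ improves from $\sqrt{s\log p/n}$ to $n^{-1/2}$.
\end{remark}

\begin{remark}
Take $p=n^2$, $d=n^{2/3}$ and $s=n^{1/4}$. The bound \eqref{eq:wz} diverges, and the error bound of \cite{gmrz} is $n^{-1/24}\sqrt{\log n}$. Corollary \ref{cor:poly} gives $n^{-1/6}$ for both vectors. For $d=n^{0.9}$ and $s=n^{0.3}$, Theorem \ref{thm:upper} with $r=1$ still gives the optimal rates, although $b_k$ may have more than $n$ nonzero entries.
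\end{remark}

\begin{remark}
For the Lasso-only version $r=0$, condition \eqref{eq:cond} holds when $dsL/n$ is small, and $\phi\le3s\sqrt d\,L/n$. If also $sL\le\sqrt n$, this version is optimal for $a_k$ and within a factor $(d\wedge L)^{1/4}$ of optimal for $b_k$.
\end{remark}

\section{Conclusions and discussion}\label{sec:concl}

Sparsity of each regression carries more information than sparsity of the canonical vector that it produces. It reduces the term $ds\log p$ in the squared error of $b_k$ to $s\log p+s\sqrt{d\log p}$, and this reduced term affects $a_k$ only at second order. Refitted E-CCA attains both rates.

Three questions remain. First, Corollary \ref{cor:all} does not cover the window $c'/(d\wedge L)\lesssim\psi\le1$. Second, when $s^2L(d\wedge L)\gg n$, our polynomial-time bound loses a factor of up to $\sqrt{d\wedge L}$ in $\phi$ and may need more observations than exhaustive search. We do not know whether this loss is necessary. Third, our results concern rates with a fixed eigenvalue gap. We have not optimized the constants or studied the method numerically.

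\section{Proof of Theorem \ref{thm:upper}}\label{sec:pf1}

In this section, $C_K$ denotes constants that depend only on $K$. Constants written $C$, or hidden in $\lesssim$, may also depend on $A$, but never on $c$. We first take $A_0$ large and then $c$ small. Write $\Sigma=\Sigma_{xx}$ and $\Delta=B_*-\tilde B$, and let $\Delta_j\in\RR^p$ be the $j$-th row of $\Delta$. We use repeatedly that
\begin{align}\label{eq:elem}
sL/n\le\psi\le\phi\le2c,\qquad dL\le(d+L)(d\wedge L).
\end{align}

The proof rests on seven lemmas. Lemmas \ref{lem:conc} and \ref{lem:design} are concentration bounds. Lemmas \ref{lem:lasso}--\ref{lem:psb} analyze the five steps of the method in order.

\begin{lemma}\label{lem:conc}
Let $(\xi_i,\xi_i')$, $i\le N$, be i.i.d., where $\xi_i\in\RR^{m_1}$ is $K_1$-sub-Gaussian and $\xi_i'\in\RR^{m_2}$ is $K_2$-sub-Gaussian. Let $t\ge0$ and $\delta=(m_1+m_2+t)/N$. With probability at least $1-2e^{-t}$,
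\[
\Big\|\frac1N\sum_{i=1}^N\xi_i\xi_i'^\top-\E\,\xi_1\xi_1'^\top\Big\|_2\le C_0K_1K_2(\sqrt\delta+\delta),
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
For unit vectors $v,v'$, the product $(v^\top\xi_i)(v'^\top\xi_i')$ has sub-exponential norm at most $K_1K_2$. Apply Bernstein's inequality \cite[Theorem 2.8.1]{versh} and take a union bound over $1/4$-nets of the two spheres, which have at most $9^{m_1}$ and $9^{m_2}$ points. The spectral norm is at most twice the maximum over these nets.
\end{proof}

\begin{lemma}\label{lem:design}
There is $C_1\ge1$, depending only on $K$, with the following property. Let $X$ be the design matrix of one fold, and let $E$ consist of $d_1$ fixed rows of its noise matrix. Fix a set $T$ and an integer $m\ge1$ with $d_1+|T|\le mL$ and $\omega:=\sqrt{mL/N}\le1/C_1$. Put
\[
P(h)=\|X^\top h\|_2/\sqrt N,\qquad Q(h)=\|h_{T^c}\|_1/\sqrt m .
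\]
With probability at least $1-4p^{-2}$, all $h\in\RR^p$ satisfy
\[
\|h\|_2\le C_1\{P(h)+Q(h)\},\qquad\|EX^\top h\|_2/N\le C_1\omega\{P(h)+Q(h)\}.
\]
\end{lemma}
\begin{proof}
There are at most $p^m$ sets $S\subset T^c$ of size $\min\{m,|T^c|\}$. For each, apply Lemma \ref{lem:conc} with $t=(m+2)L$ to $x_{T\cup S}$ paired with itself and with the noise. In both cases $\delta\le7\omega^2$. With the stated probability, every $v$ supported on some $T\cup S$ then satisfies
\[
\|v\|_2/\sqrt{2K}\le P(v)\le\sqrt{2K}\|v\|_2,\qquad\|EX^\top v\|_2/N\le C_K\omega\|v\|_2 .
\]
Write $h=h_0+h_1+\cdots$, where $h_0$ keeps the entries in $T$ and the $m$ largest absolute entries outside $T$, $h_1$ keeps the next $m$ largest, and so on. Each entry of a block is bounded by the mean absolute entry of the preceding block outside $T$. Hence $\sum_{i\ge1}\|h_i\|_2\le Q(h)$, and
\[
\|h_0\|_2\le\sqrt{2K}P(h_0)\le\sqrt{2K}P(h)+2KQ(h).
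\]
Thus $\sum_{i\ge0}\|h_i\|_2\le(2K+1)\{P(h)+Q(h)\}$. Both claims follow by summing over the blocks.
\end{proof}

In the notation of Lemma \ref{lem:design}, the penalty is $\lambda\|h_{T^c}\|_1=A\omega Q(h)$.

\begin{lemma}\label{lem:lasso}
With probability at least $1-4/p$, every $\Delta_j$ has a support $\mathcal S_j$ of size $|\mathcal S_j|\lesssim s$, and $\|\Delta_j\|_2^2\lesssim sL/n$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:design} to each of the $d\le p$ rows of the noise, with $T=\emptyset$ and $m=\lceil64C_1^2\rceil s$. Let $h=\hat\beta_j-B_*^\top e_j$, $P=P(h)$ and $Q=Q(h)$. Compare the objective in \eqref{eq:lasso} at $\hat\beta_j$ and at the true row. For $A\ge4C_1$, this gives
\[
P^2/2+A\omega Q\le C_1\omega(P+Q)+2\lambda\sqrt s\,\|h\|_2\le A\omega(P+Q)/2 .
\]
Hence $Q\le P\le A\omega$, so $\|h\|_2\le2C_1A\omega$ and $\|h\|_1\le m\lambda$. At most $m$ entries outside the true support can therefore exceed $\lambda$ in absolute value. Thresholding does not increase the error outside the true support, and increases its norm on the support by at most $\lambda\sqrt s$.
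\end{proof}

\begin{lemma}\label{lem:golf}
We have $\|M\|_2\le K$. If $r\ge1$, then $\|I-\Sigma M\|_{(r)}\lesssim\sqrt{rL/n}$ with probability at least $1-3/p$.
\end{lemma}
\begin{proof}
The first claim follows from $\sum_{i\ge0}q^i=K^2$. Since $\|I-\Sigma/K\|_2\le q$, the matrix $(I-\Sigma/K)U_{i-1}$ is feasible in \eqref{eq:golf}. Therefore $\Xi_i=U_i-(I-\Sigma/K)U_{i-1}$ satisfies
\[
\|\Xi_i\|_{(r)}\le\frac2K\|(\hat\Sigma_i-\Sigma)U_{i-1}\|_{(r)} .
\]
For small $c$ we have $N\ge2J^2$, so batch $i$ has at least $N/(4i^2)$ observations. It is independent of $U_{i-1}$. For all sets $S,S'$ of size $r$, apply Lemma \ref{lem:conc} conditionally to $x_S$ and $(U_{i-1}^\top x)_{S'}$, with $t=(2r+i)L$. The second vector is $Kq^{i-1}$-sub-Gaussian, and $\delta\le20i^3rL/N$. As $rL\le N$, we obtain
\[
\|\Xi_i\|_{(r)}\le C_Kq^{i-1}i^3\sqrt{rL/N}
\]
with probability at least $1-2p^{-i}$. Summing the identities $\Sigma U_{i-1}/K=U_{i-1}-U_i+\Xi_i$ gives $I-\Sigma M=U_J-\sum_{i=1}^J\Xi_i$. It remains to note that $\|U_J\|_2\le q^J\le1/N$ and $\sum_iq^{i-1}i^3\le C_K$.
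\end{proof}

An $s'\times s'$ submatrix has spectral norm at most $\lceil s'/r\rceil\|\cdot\|_{(r)}$, as one sees by cutting it into blocks. Also $\|I-\Sigma M\|_2\le1+K^2$. Hence, for all $0\le r\le s$, on the events of Lemmas \ref{lem:lasso} and \ref{lem:golf},
\begin{align}\label{eq:theta}
\max_j\|(I-\Sigma M)_{\mathcal S_j\mathcal S_j}\|_2\lesssim\theta .
\end{align}

The next lemma is the source of the gain over $dsL/n$. Outside $T$, it splits the pilot error into a part that is small in spectral norm and a part that is small in $l_1$ norm.

\begin{lemma}\label{lem:screen}
With probability at least $1-C/p$, we have $|T|\lesssim n\psi$, and there is a decomposition $\Delta=V+W$, determined by the first three folds, such that
\[
\|V\|_2^2\lesssim\psi,\qquad\|W_\circ\|_F^2\lesssim\theta^2dsL/n,\qquad\sup_{\|u\|_2=1}\lambda\|W_\circ^\top u\|_1\lesssim\phi .
\]
Here $W_\circ$ is $W$ with the columns in $T$ set to zero.
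\end{lemma}
\begin{proof}
Condition on a first fold for which the events of Lemmas \ref{lem:lasso} and \ref{lem:golf} hold. Let $H=\Delta\Sigma M$, and let $H_l$ and $M_l$ denote columns. With $E^{(f)}$ the noise matrix of fold $f$, write $Z_l^{(f)}=\bar Z_l^{(f)}+\xi_l^{(f)}$, where
\[
\bar Z_l^{(f)}=\Delta X^{(f)}X^{(f)\top}M_l/N,\qquad\xi_l^{(f)}=E^{(f)}X^{(f)\top}M_l/N .
\]
We apply Lemma \ref{lem:conc} a total of $O(p^2)$ times, always with $t=3L$.

First apply it to the scalars $\Delta_j^\top x$ and $M_l^\top x$, and sum the squared bounds over $j$. By \eqref{eq:elem},
\[
\|\bar Z_l^{(f)}-H_l\|_2^2\lesssim\|\Delta\|_F^2L/n\lesssim dsL^2/n^2\le\psi\,(d\wedge L)\,\eta^2 .
\]
For small $c$, this gives $\|\bar Z_l^{(f)}-H_l\|_2\le\eta$. Next, the lemma gives $\|\xi_l^{(2)}\|_2\le C_K\sqrt{(d+L)/N}$. Applied to one of folds 2 and 3 conditionally on the other, it also gives
\[
|\langle\xi_l^{(2)},\bar Z_l^{(3)}\rangle|\le C_K\|\bar Z_l^{(3)}\|_2\sqrt{L/N},\qquad|\langle Z_l^{(2)},\xi_l^{(3)}\rangle|\le C_K\|Z_l^{(2)}\|_2\sqrt{L/N}.
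\]
The statistic in \eqref{eq:T} is the sum of these two inner products and $\langle\bar Z_l^{(2)},\bar Z_l^{(3)}\rangle$. Since $\sqrt{L/N}\le\eta$, for large $A_0$ we obtain
\[
\big|\langle Z_l^{(2)},Z_l^{(3)}\rangle-\|H_l\|_2^2\big|\le C_K(\eta\|H_l\|_2+\eta^2)\le\tfrac12\|H_l\|_2^2+\tfrac12A\eta^2 .
\]
Thus $\|H_l\|_2^2\ge A\eta^2/3$ for $l\in T$, and $\|H_l\|_2^2\le3A\eta^2$ for $l\notin T$. Since $\|H\|_F^2\le K^4\|\Delta\|_F^2\lesssim dsL/n$, it follows that $|T|\lesssim dsL/\sqrt{L(d+L)}\le n\psi$.

Define $V_{jl}=H_{jl}$ for $l\in\mathcal S_j\setminus T$, and $V_{jl}=0$ otherwise. By the Cauchy--Schwarz inequality in each row,
\[
\|Vv\|_2^2\le\sum_j|\mathcal S_j|\sum_lV_{jl}^2v_l^2\lesssim s\sum_{l\notin T}\|H_l\|_2^2v_l^2\lesssim\psi\|v\|_2^2 .
\]
Let $W=\Delta-V$. The $j$-th row of $W_\circ$ is the restriction of $\Delta_j^\top(I-\Sigma M)$ to $\mathcal S_j\setminus T$. By \eqref{eq:theta}, its $l_2$ norm is at most $C\theta\sqrt{sL/n}$, which gives the bound on $\|W_\circ\|_F$. Its $l_1$ norm is then at most $C\theta s\sqrt{L/n}$. A unit vector $u$ has $\|u\|_1\le\sqrt d$, so
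\[
\lambda\|W_\circ^\top u\|_1\lesssim\theta s\sqrt d\,L/n\le\theta\psi\sqrt{d\wedge L}\le\phi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:refit}
Let $0\le t\le L$ and $\varepsilon=\sqrt{(d+t)/n}+\phi$. With probability at least $1-2e^{-t}-C/p$, we have $\|S_0-\Se\|_2\lesssim\sqrt c$ and, for all $u\in\RR^d$,
\[
\|\hat w(u)-\Delta^\top u\|_2\lesssim\sqrt{d/n+\phi}\,\|u\|_2,\qquad\|\hat F(u)-\Se u\|_2\lesssim\varepsilon\|u\|_2 .
\]
\end{lemma}
\begin{proof}
Condition on the first three folds, in the event of Lemma \ref{lem:screen}. Let $E$ be the noise matrix of the fourth fold and put $G=E+VX$, so that $R=WX+G$. Apply Lemma \ref{lem:design} with $d_1=d$ and $m=\lceil(d+|T|+N\phi)/L\rceil$. Then $\phi\le\omega^2\lesssim d/n+\phi\lesssim c$. Apply also Lemma \ref{lem:conc} to the $d$-dimensional vectors $Vx$, $W_\circ x$ and $\epsilon+Vx$, the last of which has covariance $\Se+V\Sigma V^\top$. With the stated probability,
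\begin{align}\label{eq:events}
\|VX\|_2\lesssim\sqrt{N\psi},\qquad\|W_\circ X\|_2\lesssim\sqrt N\|W_\circ\|_F,\qquad\|GG^\top/N-\Se\|_2\lesssim\varepsilon,
\end{align}
and consequently, for all $h$,
\begin{align}\label{eq:G}
\|GX^\top h\|_2/N\le C\omega P(h)+C_1\omega Q(h).
\end{align}
The rest of the argument is deterministic. By scaling, we may assume $\|u\|_2=1$.

Let $h=\hat w(u)-W^\top u$, $P=P(h)$ and $Q=Q(h)$. Comparing the objective in \eqref{eq:refit} at $\hat w(u)$ and at $W^\top u$ gives
\[
P^2/2+A\omega Q\le u^\top GX^\top h/N+2\lambda\|W_\circ^\top u\|_1\le C\omega P+C_1\omega Q+C\omega^2 .
\]
Since $A\ge2C_1$, this implies $P+Q\lesssim\omega$. Hence $\|\hat w(u)-\Delta^\top u\|_2\le\|h\|_2+\|V\|_2\lesssim\omega$.

The residual of the refit is $R^\top u-X^\top\hat w(u)=G^\top u-X^\top h$. By the optimality conditions, the vector $v=X(G^\top u-X^\top h)/N$ satisfies $v_T=0$ and $\|v\|_\infty\le\lambda$. Therefore
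\[
\hat F(u)=W_\circ v+GG^\top u/N-GX^\top h/N .
\]
The first term has norm at most $\sup_{\|u'\|_2=1}\lambda\|W_\circ^\top u'\|_1\lesssim\phi$. The third has norm at most $C\omega^2\lesssim\varepsilon$ by \eqref{eq:G}. The second is within $C\varepsilon$ of $\Se u$ by \eqref{eq:events}.

Finally, $R(I-\Pi)=(G+W_\circ X)(I-\Pi)$. Taking $h$ supported on $T$ in \eqref{eq:G} shows that $\|G\Pi\|_2\lesssim\omega\sqrt N$. By \eqref{eq:cond},
\[
\|R(I-\Pi)-G\|_2/\sqrt N\lesssim\omega+\|W_\circ\|_F\lesssim\sqrt c .
\]
Together with \eqref{eq:events} and $\varepsilon\lesssim\sqrt c$, this gives the bound on $S_0$.
\end{proof}

\begin{lemma}\label{lem:psb}
Let $\Gamma$ be symmetric with $k$-th eigenvector $z$, and let its $k$-th eigenvalue $\mu$ be at distance at least $\gamma>0$ from all the others. Suppose that $\Gamma_0$ is symmetric, $\|\Gamma_0-\Gamma\|_2\le\gamma/4$, and $\|F(u)-\Gamma u\|_2\le\delta\le\gamma/12$ for all unit $u$. Then the iterates \eqref{eq:psb} satisfy $\dist(z_i,z)\le\sqrt2\,(2^{-i}+12\delta/\gamma)$.
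\end{lemma}
\begin{proof}
Let $\Pi_i=I-z_iz_i^\top$. The vector $g_i$ is within $\delta$ of $(\Gamma-\Gamma_0)z_i$. Substituting this in \eqref{eq:psb} gives
\[
\|\Gamma_{i+1}-\Gamma-\Pi_i(\Gamma_0-\Gamma)\Pi_i\|_2\le3\delta .
\]
In particular $\|\Gamma_{i+1}-\Gamma\|_2\le\gamma/2$. By Weyl's inequality, every eigenvalue of $\Gamma_{i+1}$ other than the $k$-th is at distance at least $\gamma/2$ from $\mu$. Hence
\[
\frac\gamma2\|\Pi_{i+1}z\|_2\le\|(\Gamma_{i+1}-\mu I)z\|_2=\|(\Gamma_{i+1}-\Gamma)z\|_2\le\frac\gamma4\|\Pi_iz\|_2+3\delta .
\]
Iterate this inequality and use $\dist(z_i,z)\le\sqrt2\|\Pi_iz\|_2$.
\end{proof}

We can now complete the proof of Theorem \ref{thm:upper}. By Lemma \ref{lem:conc} and Proposition \ref{prop}, $\|YY^\top/N-\Sigma_{yy}\|_2\lesssim\varepsilon$ with probability at least $1-2e^{-t}$. Work on the intersection of this event with that of Lemma \ref{lem:refit}. Neither event depends on $k$.

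The formula $S^{-1/2}=\frac2\pi\int_0^\infty(S+v^2I)^{-1}dv$ shows that $S\mapsto S^{-1/2}$ is Lipschitz in spectral norm on symmetric matrices with eigenvalues at least $1/(2K)$. Thus $\|D-\Sigma_{yy}^{-1/2}\|_2\lesssim\varepsilon$. With $\Gamma$ as in \eqref{eq:Gamma}, Lemma \ref{lem:refit} now gives
\[
\|\Gamma_0-\Gamma\|_2\lesssim\sqrt c,\qquad\sup_{\|u\|_2=1}\|F(u)-\Gamma u\|_2\lesssim\varepsilon\lesssim\sqrt c .
\]
For small $c$, Lemma \ref{lem:psb} applies with $\gamma=1/K$, and the last iterate satisfies $\dist(z_i,z)\lesssim\varepsilon$. By \eqref{eq:norm}, $\dist(\hat a_k,a_k)\lesssim\varepsilon$. For the second vector,
\begin{align*}
\dist\big(\tilde B^\top\hat a_k+\hat w(\hat a_k),\,B_*^\top a_k\big)&\le\|\hat w(\hat a_k)-\Delta^\top\hat a_k\|_2+K\dist(\hat a_k,a_k)\\
&\lesssim\sqrt{(d+t)/n+\phi}.
\end{align*}
Since $\|B_*^\top a_k\|_2^2\ge K^{-3}$, another use of \eqref{eq:norm} gives the bound for $\hat b_k$. \qed

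\section{Proof of Theorem \ref{thm:lower}}\label{sec:pf2}

It suffices to prove a lower bound for each term of the rates separately. The notation introduced here is local to this section, and $C$ denotes absolute constants.

\subsection{The term $\sqrt{d/n}$}

For a unit vector $v\in\RR^d$, take $B_*=[I_d,0]$ and $\Se=I-vv^\top/2$. Then $\Gamma=(2I-vv^\top/2)^{-1}$, so $\rho_1^2=2/3$ and $\rho_j^2=1/2$ for $j>1$. This law lies in $\mathcal P$, with $a_1=v$ and $b_1=(v,0)$. For $n$ observations, its Kullback--Leibler divergence from the law with $v=e_1$ is $n(1-v_1^2)/4$.

Let $\delta^2=(d-1)/(4n)$ and $v=(\sqrt{1-\delta^2\|z\|_2^2},\,\delta z)$, where $z$ ranges over a maximal $1/4$-separated subset of the unit ball of $\RR^{d-1}$. By a volume comparison there are at least $4^{d-1}$ such vectors. They are $\delta/4$-separated in $\dist$, and all the divergences above are at most $(d-1)/16$. By Fano's inequality, any estimator of $a_1$ or $b_1$ has error at least $\delta/8$ with average probability at least
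\[
1-\frac{(d-1)/16+\log2}{(d-1)\log4}\ge\frac14 .
\]

\subsection{A prior with hidden columns}

Let $g=\lceil\sqrt{(d-1)/(8L)}\rceil$. If $g=1$, put $h=d'=1$. If $g\ge2$, then $g^2\le(d-1)/(2L)$, and we put $h=\lfloor gL\rfloor$ and $d'=2gh$. In both cases $d'\le d-1$, $g\le\sqrt d$, and $gL$ is within absolute constant factors of $\sqrt{L(d+L)}$. For a small constant $c_1>0$, depending only on $\zeta$, put
\[
m=sg,\qquad\sigma^2=\frac{c_1mL}{5n},\qquad\tau^2=\frac{\sigma^2}{sh},\qquad p_1=\lfloor(p-1)/m\rfloor .
\]
Then $c_1\psi/C\le\sigma^2\le Cc_1$. Also $p_1\ge p/(2m)$ for large $p$, because $m\le p^{1-\zeta}$.

Take $m$ disjoint groups of $p_1$ indices in $\{2,\dots,p\}$, and arrange them in $s$ layers of $g$ groups. Choose one index uniformly and independently from each group, and call the resulting set $\cJ$. Build $\Theta\in\RR^{d\times p}$ by giving each column in $\cJ$ exactly $h$ entries equal to $\tau$, all other entries being zero. Within a layer, the rows of these $gh$ entries are drawn one at a time from $\{1,\dots,d'\}$, uniformly and without replacement. Different layers are independent.

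Every row of $\Theta$ has at most $s$ nonzero entries, so $\|\Theta\|_2^2\le(\tau s)(\tau h)=\sigma^2$. Let $u\in\RR^d$ have its first $d'$ entries equal to $d'^{-1/2}$ and the others zero. Then
\begin{align}\label{eq:Thetau}
\Theta^\top u=\frac{\tau h}{\sqrt{d'}}\mathbf 1_{\cJ},\qquad\sigma^2/2\le\|\Theta^\top u\|_2^2\le\sigma^2 .
\end{align}

Put $u_0=(u+e_d)/\sqrt2$ and $\Lambda=I-ue_d^\top$. Let $(x,y')$ be centered Gaussian, with identity marginal covariances and $\E\,y'x^\top=B':=\frac12u_0e_1^\top+\Theta$. Set $y=\Lambda y'$, and let $\PP_\Theta$ be the law of $n$ copies of $(x,y)$. We also allow $\Theta=0$. In this model,
\[
B_*=\Lambda B'=\frac{e_de_1^\top}{2\sqrt2}+\Theta,\qquad\Se=\Lambda(I-B'B'^\top)\Lambda^\top,\qquad B'B'^\top=\tfrac14u_0u_0^\top+\Theta\Theta^\top .
\]
The last row of $\Theta$ is zero, so the rows of $B_*$ are $s$-sparse. The singular values of $\Lambda$ lie in $[1/2,2]$. The squared canonical correlations are the eigenvalues of $B'B'^\top$, so $1/4\le\rho_1^2\le1/4+\sigma^2$ and $\rho_2^2\le\sigma^2$. For small $c_1$, all these laws therefore belong to $\mathcal P$.

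\begin{lemma}\label{lem:chi}
Let $(\cJ,\Theta)$ and $(\cJ',\Theta')$ be independent draws from the prior. Then
\[
\E\Big[\int\frac{d\PP_\Theta}{d\PP_0}\frac{d\PP_{\Theta'}}{d\PP_0}\,d\PP_0\ \Big|\ \cJ,\cJ'\Big]\le p^{2c_1|\cJ\cap\cJ'|}.
\]
\end{lemma}
\begin{proof}
Let $S,S'$ be symmetric matrices of spectral norm below one. By Gaussian integration, the likelihood ratios of $N(0,I+S)$ and $N(0,I+S')$ with respect to $N(0,I)$ have inner product $\det(I-SS')^{-1/2}$. We apply this after whitening $(x_1,y')$, whose covariance does not depend on $\Theta$. The matrices $S,S'$ then consist of two off-diagonal blocks, and $SS'$ is block diagonal, with both blocks contributing the same determinant. The $y'$ block of the inverse covariance of $(x_1,y')$ is $I+u_0u_0^\top/3$. Since $\Theta^\top u_0=\Theta^\top u/\sqrt2$, the integral in the lemma equals
\[
\det(I-\Theta^\top\Psi)^{-n},\qquad\Psi=(I+uu^\top/6)\Theta' .
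\]
The matrix $\Psi$ is entrywise nonnegative, with entries at most $7\tau/6$ and column sums at most $7\tau h/6$. Its columns outside $\cJ'$ vanish.

Condition on $\cJ$ and $\Theta'$, and insert the entries of $\Theta$ in the order in which they are drawn. Let $\Theta_0$ be the matrix built so far. The nonnegative matrix $\Theta_0^\top\Psi$ has column sums at most $7\sigma^2/6\le1/2$. Hence $(I-\Theta_0^\top\Psi)^{-1}$ is nonnegative with column sums at most $2$. It follows that
\[
\Omega:=\Psi(I-\Theta_0^\top\Psi)^{-1}=(I-\Psi\Theta_0^\top)^{-1}\Psi
\]
has entries in $[0,7\tau/3]$, column sums at most $7\tau h/3$, and zero columns outside $\cJ'$.

Inserting the entry $(j,l)$ multiplies the determinant by $1-\tau\Omega_{jl}$. Thus $-n\log\det(I-\Theta_0^\top\Psi)$ increases by an amount $\xi$ with
\[
0\le\xi\le2n\tau\Omega_{jl}\le\kappa:=5n\tau^2=c_1gL/h,
\]
and $\xi=0$ unless $l\in\cJ'$. If $g\ge2$, then $\kappa\le2c_1\le1$ and, given the past, $j$ is uniform over at least $gh$ rows. The conditional mean of $\xi$ is then at most $\kappa/g$, so that of $e^\xi$ is at most $1+2\kappa/g\le e^{2\kappa/g}$. If $g=1$, then $e^\xi\le e^{2\kappa/g}$ holds trivially. Exactly $h|\cJ\cap\cJ'|$ steps have $l\in\cJ'$, and $2\kappa h/g=2c_1L$. Taking conditional expectations successively proves the lemma.
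\end{proof}

\subsection{The terms $\sqrt\psi$ and $\psi$}

Let $a'$ be the leading eigenvector of $B'B'^\top$. Then $a'\propto\Lambda^\top a_1$ and $b_1\propto B'^\top a'$. The eigenvector equation gives $\rho_1^2\|(I-u_0u_0^\top)a'\|_2\le\sigma^2$. With a suitable sign, we therefore have $\|a'-u_0\|_2\le C\sigma^2$.

\emph{The vector $b_1$.} Put $b_{\cJ}=e_1+\sqrt2\,\Theta^\top u$, which depends only on $\cJ$ by \eqref{eq:Thetau}. We have $2B'^\top u_0=b_{\cJ}$ and $1\le\|b_{\cJ}\|_2\le1+\sigma^2$. Hence $\dist(b_1,b_{\cJ})\le C\sigma^2$. Given an estimator $\hat b$, let $\hat\cJ$ minimize $\dist(\hat b,b_{\hat\cJ})$ over the $p_1^m$ possible sets. If $|\hat\cJ\cap\cJ|<m/2$, then $\dist(b_{\hat\cJ},b_{\cJ})\ge\sigma$ by \eqref{eq:Thetau}, and so
\[
\dist(\hat b,b_1)\ge\sigma/2-C\sigma^2\ge\sigma/4 .
\]

Let $\bar\PP_{\cJ}$ be the mixture of $\PP_\Theta$ given $\cJ$. By Jensen's inequality and Lemma \ref{lem:chi} with $\cJ'=\cJ$, its Kullback--Leibler divergence from $\PP_0$ is at most $2c_1mL$. The same bound then holds for the mutual information between $\cJ$ and the data. At most $2^mp_1^{m/2}$ of the possible sets share $m/2$ or more elements with a given one. Fano's inequality for approximate recovery \cite{dw} therefore gives
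\[
\Pr\{|\hat\cJ\cap\cJ|<m/2\}\ge1-\frac{2c_1mL+\log2}{\log\{p_1^m/(2^mp_1^{m/2})\}} .
\]
For large $p$ the denominator is at least $m\zeta L/4$. The probability is thus at least $1/2$ when $c_1$ is small and $p$ is large. This proves the lower bound of order $\sqrt\psi$ for $b_1$.

\emph{The vector $a_1$.} The unit vector $u_1=(u-e_d)/\sqrt2$ is orthogonal to $u_0$. For every $\Theta$ in the support of the prior,
\[
\rho_1^2\,u_1^\top a'=u_1^\top\Theta\Theta^\top a'\ge\tfrac12\|\Theta^\top u\|_2^2-C\sigma^4\ge\sigma^2/8 .
\]
Hence $\dist(a',u_0)\ge\sigma^2/8$, whereas $a'=u_0$ under $\PP_0$. By \eqref{eq:norm} and the bounds on $\Lambda$, the values of $a_1$ under $\PP_\Theta$ and $\PP_0$ are at distance at least $\sigma^2/64$.

Let $\bar\PP$ be the mixture of $\PP_\Theta$ over the whole prior, and suppose $s\sqrt d\le p^{1/2-\zeta}$. The overlap $|\cJ\cap\cJ'|$ is binomial with parameters $m$ and $1/p_1$. By Lemma \ref{lem:chi}, for $c_1\le\zeta/2$ and large $p$,
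\[
1+\chi^2(\bar\PP,\PP_0)\le(1+p^{2c_1}/p_1)^m\le\exp(2p^{2c_1-2\zeta})\le2 .
\]
The total variation distance between $\bar\PP$ and $\PP_0$ is thus at most $1/2$. Every estimator of $a_1$ therefore has error at least $\sigma^2/128$ with probability at least $1/4$, either under $\PP_0$ or under some $\PP_\Theta$. This proves the lower bound of order $\psi$ and completes the proof of Theorem \ref{thm:lower}. \qed

\begin{thebibliography}{99}

\bibitem{bastani} Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67(5):2964--2984.

\bibitem{brt} Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{The Annals of Statistics}, 37(4):1705--1732.

\bibitem{cw} Cai, T.~T. and Wu, Y. (2020). Statistical and computational limits for sparse matrix detection. \emph{The Annals of Statistics}, 48(3):1593--1614.

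\bibitem{cct} Collier, O., Comminges, L., and Tsybakov, A.~B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{The Annals of Statistics}, 45(3):923--958.

\bibitem{cd} Collier, O. and Dalalyan, A.~S. (2017). Minimax estimation of a $p$-dimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

\bibitem{dt} Donnat, C. and Tuzhilina, E. (2024). Canonical correlation analysis as reduced rank regression in high dimensions. arXiv:2405.19539.

\bibitem{dw} Duchi, J.~C. and Wainwright, M.~J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

\bibitem{fj} Fu, B. and Jiang, D. (2026). Minimax and adaptive transfer learning for sparse canonical correlation analysis. arXiv:2610.05735.

\bibitem{gmrz} Gao, C., Ma, Z., Ren, Z., and Zhou, H.~H. (2015). Minimax estimation in sparse canonical correlation analysis. \emph{The Annals of Statistics}, 43(5):2168--2197.

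\bibitem{gmz} Gao, C., Ma, Z., and Zhou, H.~H. (2017). Sparse CCA: Adaptive estimation and computational barriers. \emph{The Annals of Statistics}, 45(5):2074--2101.

\bibitem{gross} Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory}, 57(3):1548--1566.

\bibitem{hotelling} Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika}, 28:321--377.

\bibitem{jm} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research}, 15:2869--2909.

\bibitem{laha} Laha, N., Huey, N., Coull, B., and Mukherjee, R. (2021). On statistical inference with high dimensional sparse CCA. arXiv:2109.11997.

\bibitem{lcl} Li, S., Cai, T.~T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society: Series B}, 84(1):149--173.

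\bibitem{powell} Powell, M.~J.~D. (1970). A new algorithm for unconstrained optimization. In \emph{Nonlinear Programming}, pages 31--65. Academic Press.

\bibitem{versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{wz} Wang, W. and Zhou, Y.-H. (2020). Eigenvector-based sparse canonical correlation analysis: Fast computation for estimation of multiple canonical vectors. arXiv:2004.10231.

\bibitem{wrtd} Wu, Z., Rousseau, C., Tuzhilina, E., and Donnat, C. (2025). Efficient canonical correlation analysis with sparsity. arXiv:2507.11160.

\end{thebibliography}
\end{document}
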